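# What the fluid approach discards: Sharp bounds on the value of item information in processing networks without arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

The fluid approach controls a processing network through the number of items in each class. It is asymptotically optimal among policies which do not distinguish items of the same class. We ask how far it can be from the optimum of an informed scheduler, who knows every item in advance. For networks without arrivals, in which items are processed singly, we prove three bounds whose constants do not depend on the network.

(i) Suppose that items differ by a lot size $X$, of mean one, which multiplies all their processing times. Then knowledge of $X$ reduces the fluid optimum by at most the factor $1/E\min(X,X')$, where $X'$ is an independent copy of $X$.

(ii) For total flowtime and fixed routes, let the processing times be no more variable than $X$, with arbitrary dependence along a route. Then control of the releases alone is, on the fluid scale, within the factor $\min_{a>0} a/(E[X\ln(1+a/X)])^2$ of the informed optimum. This is about $1.544$ for constant times and $2.206$ for exponential times.

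(iii) For total flowtime and arbitrary unknown routes and processing times, a randomized preemptive policy which uses no model is within any factor above $\rho_2\approx3.388$ of the machine load lower bound, up to a polylogarithmic multiple of $\sum_j(1+P_j)$, where $P_j$ is the length of item $j$.

Each constant is the best possible for its comparison, the second when $X$ is constant or has a log-concave density. For Markovian networks, the worst ratio of fluid to informed optimal flowtime lies between $2.455$ and $3.389$.

**Keywords:** Multiclass queueing networks, job shops, fluid approximations, continuous linear programming, input control, non-clairvoyant scheduling, value of information.

## 1 Introduction

A large set of items has to be moved through a network of shared resources at minimal cost. One may treat this as a deterministic scheduling problem, which uses all the data on every item and is intractable. One may also group the items into classes and keep only their numbers and mean processing times.

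Weiss [16] takes the second road. He solves a separated continuous linear program (SCLP), tracks its solution by a maximum pressure policy, and shows that the scaled cost converges to the fluid optimum $V^*$; see also [13], and [4] for deterministic shops with many identical items. He points out that this is optimality only among policies which treat the items of a class as indistinguishable, and that a finer classification may do better. The relation between $V^*$ and the optimum of the original scheduling problem is left open.

That relation is our subject. On a single machine, a preemptive scheduler who knows nothing loses at most a factor 2 in total flowtime, and this is sharp (Motwani, Phillips and Torng [12]). Constant factors are also known under general packing constraints, when each item consumes a fixed and known vector of resources and only its length is hidden [8, 9]. For that problem a recent lower bound is $2+10^{-5}$ [10]. In a network the resource changes from step to step, the route may be hidden, and an informed scheduler can prepare work upstream for just the right items.

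We determine the exact worst case, over all networks without arrivals in which items are processed singly, in three comparisons.

| Items | Control | Compared with | Worst ratio |
|---|---|---|---|
| Lot size $X$ multiplies all times | SCLP | SCLP which knows the lot sizes | $\rho_0(X)=1/E\min(X,X')$ |
| Fixed routes, variability at most that of $X$ | Releases only | Informed optimum | $\rho_1(X)=\min_a a/(E[X\ln(1+a/X)])^2$ |
| Arbitrary and unknown | Preemptive, no foresight | Machine load bound | $\rho_2\approx3.388$ |

The first bound holds for all non-negative holding and operating costs and all horizons. The other two rows concern total flowtime as the number of items grows. Their upper bounds extend to every finite horizon, with different constants. Sharpness in the second row is proved for constant or log-concave $X$, with times which are dependent along the route.

The second row also measures the importance of input control relative to sequencing, which Wein [15] studied by simulation. With fixed routes, internal fluid buffers improve total flowtime by at most the factor $\rho_1(1)\approx1.544$, and this is sharp. A related result for makespan in flows with transit times is in [6]. The policy of the third row needs no classes, no parameters and no probabilistic assumption on the items.

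We do not obtain the exact worst ratio of $V^*$ to the informed optimal flowtime in every model. For independent exponential times we locate it in $[2,2.21]$ when routes are fixed, and in $[2.455,3.389]$ under Markov routing.

Section 2 gives an example and Section 3 the definitions. Section 4 proves the first two bounds, Section 5 constructs the model-free policy, and Section 6 constructs the extremal networks. Several tools have known antecedents: slowing a schedule by a random factor [14], averaging it with the kernel $1/t$ [2], random delays [3, 11], and multiplicative price updates [1, 5]. We prove the forms that we use.

## 2 Example

Consider the reentrant line of [16], in which items visit machines 1, 2, 1 with mean times $m_1,m_2,m_3$. Let $m_2=1>m_1+m_3$, and start $N$ items in the first buffer. The fluid solution keeps machine 2 busy, and the total flowtime is about $N^2/2$. If the three times of each item are multiplied by a common exponential variable of mean one, an informed scheduler sorts the items and pays about $N^2/4$.

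Now let the three times be independent exponentials, and let items start in all three buffers. The informed scheduler may use different orders at different steps, and we cannot compute his optimum. We can nevertheless imitate him.

Suppose that by time $s$ he completes an expected fraction $F$ of the items of some initial buffer. Even if he picks the shortest ones, he has done at least the fraction
$$\Lambda(F)=F+(1-F)\ln(1-F)$$
of their mean work, at every step. Hence the machines can carry a flow which releases the fraction $\Lambda(F)/s$ of this buffer per unit time, simultaneously for all the initial buffers. At time $t$ we use these rates with $s=1.46\,t$. Theorem 4.3 shows that the resulting cost, and therefore $V^*$, is within the factor $2.21$ of his.

## 3 Preliminaries

### 3.1 Items, schedules and the machine load bound

There are $m$ resources and $N$ items, all present at time 0. Item $j$ has a length $P_j>0$ and a piecewise constant consumption profile $e_j(s)\in[0,1]^m$, $0\le s\le P_j$. In a multiclass queueing network $e_j(s)$ is the unit vector of the current machine. Put $x_j(s)=\int_0^se_j$ and $x_j=x_j(P_j)$.

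A schedule advances the positions $s_j(t)$ subject to
$$0\le\dot s_j\le1,\qquad \sum_j\dot s_j\,e_j(s_j)\le\mathbf 1 .$$
Thus preemption and processor splitting are allowed. Item $j$ is completed at the time $C_j$ at which $s_j=P_j$. The flowtime over a horizon $T\le\infty$ is $\sum_j\min(C_j,T)$, and its infimum over all schedules is the *informed optimum* $\mathrm{OPT}(T)$. A policy is *blind* if it observes only the completions and the profiles up to the current positions.

Define
$$U(t)=\min\Big\{\sum_j(1-y_j):\ \sum_jy_jx_j\le t\mathbf 1,\ 0\le y_j\le1\Big\},\qquad L(T)=\int_0^TU(t)\,dt. \tag{3.1}$$
Every schedule leaves at least $U(t)$ items at time $t$, so $L(T)\le\mathrm{OPT}(T)$. We call $L$ the *machine load bound*.

We move items in *batches*. Fix $0<\epsilon\le1$, and suppose that each item is to be advanced to a target at distance at most $D$. Give the items independent delays, uniform on $[0,D/\epsilon]$. On a virtual clock, each item moves at unit speed from the end of its delay until it reaches its target. Slow this clock by the factor $\max(1,n_1,\dots,n_m)$, where $n_i$ is the current total consumption of resource $i$. This is a feasible schedule. It is blind if each target can be recognized when it is reached.

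**Lemma 3.1** *A batch lasts at most $2DN/\epsilon$. If its work on every resource is at most $C$, where $C\ge D/\epsilon$, then the expected excess of its duration over $(1+\epsilon)^2C$ is at most $(2DmN/\epsilon)\exp(-\epsilon^3C/3D)$.*

**Proof.** The virtual duration is at most $(1+\epsilon)D/\epsilon$, and $n_i\le N$. At a fixed virtual time, $n_i$ is a sum of independent $[0,1]$ variables with total mean at most $\epsilon C/D$. By Chernoff's bound it exceeds $(1+\epsilon)\epsilon C/D$ with probability at most $\exp(-\epsilon^3C/3D)$. Sum over $i$ and integrate over virtual time. ∎

### 3.2 Fluid problems

Let $R$ be the input output matrix, $A\ge0$ the resource consumption matrix, with no zero column, and $c,\gamma\ge0$ the holding and operating costs. The fluid problem of [16] is
$$V^*(T)=\inf\int_0^T(\gamma'u+c'q)\,dt,\qquad q(t)=q(0)-\int_0^tRu\,ds\ge0,\quad Au\le\mathbf 1,\quad u\ge0. \tag{3.2}$$
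Except in Theorem 4.1 we use the flowtime objective, $c=\mathbf 1$ and $\gamma=0$.

The $N$th stochastic system has $N$ independent, identically distributed items. An item starts in buffer $k$ with probability $q_k(0)$, and is absent with the remaining probability. Its expected length is finite. We stretch the horizon by $N$, which is equivalent to the speeding up of rates in [16], and define
$$V^I(T)=\liminf_N N^{-2}E\,\mathrm{OPT}(NT),\qquad \bar L(T)=\liminf_NN^{-2}E\,L(NT)\le V^I(T).$$
We omit the argument when $T=\infty$. A multiclass queueing network is *Markovian* if it has independent exponential processing times and Markov routing.

A multiclass queueing network has *fixed routes* if it consists of products $k$, each with its own chain of buffers and with initial amount $q_k$ in the first of them. The processing times of an item along its route may have any joint distribution. Let $\bar m_k\in\mathbb R^m_+$ be the vector of mean total work of product $k$.

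A *release plan* is a fluid solution in which the internal buffers stay empty. It consists of cumulative releases $z_k$ with
$$z_k(0)=0,\qquad \dot z_k\ge0,\qquad z_k\le q_k,\qquad \sum_k\dot z_k\bar m_k\le\mathbf 1 .$$
Its cost is $\int_0^T\sum_k(q_k-z_k)\,dt$. The infimum $V^R(T)$ of this cost satisfies $V^R(T)\ge V^*(T)$.

We will use the following identity, valid for measurable $g\ge0$:
$$\int_0^T\Big(1-\int_0^tg\Big)_+dt=\sup_{0\le\theta\le T,\ \theta<\infty}\Big\{\theta-\int_0^\theta(\theta-t)g(t)\,dt\Big\}. \tag{3.3}$$
It holds because the expression in braces is the integral over $(0,\theta)$ of the non-increasing function $1-\int_0^tg$.

### 3.3 Variability

Let $X>0$ have mean one, and let $X'$ be an independent copy. The Lorenz curve $\Lambda(F)$ is the integral over $(0,F)$ of the quantile function of $X$. It is convex and strictly increasing, and
$$E\min(X,b)=\min_{0\le F\le 1}\{\Lambda(F)+b(1-F)\},\qquad \Lambda(F)=\sup_{b\ge0}\{E\min(X,b)-b(1-F)\}. \tag{3.4}$$
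Also $E\min(X,X')=2\int_0^1\Lambda$, which is one minus the Gini index of $X$.

A positive variable $S$ is *no more variable than* $X$ if $E\min(S/ES,b)\ge E\min(X,b)$ for all $b\ge0$. This is the convex order. For any random $y\in[0,1]$ we have $yS/ES+b(1-y)\ge\min(S/ES,b)$. Hence for such $S$, by (3.4),
$$E[yS]\ge\Lambda(Ey)\,ES. \tag{3.5}$$

## 4 Fluid control compared with informed control

### 4.1 Refining the classification by lot size

Here the network may have random routing, alternative routing, and activities which use several resources. Divide the initial fluid into groups, $q(0)=\sum_gq_g(0)$. An item of group $g$ carries a lot size $X_g$, of mean one, which multiplies all its processing times and does not affect its routing.

If the controller knows the lot sizes, he allocates time at rate $xv_{g,x}(t)\ge0$ to the fluid of group $g$ and size $x$. The refined fluid problem is
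$$
\begin{aligned}
V^X(T)=\inf\ &\sum_gE\int_0^T\big(X_g\gamma'v_{g,X_g}+c'q_{g,X_g}\big)dt\\
\text{s.t. }\ &q_{g,x}(t)=q_g(0)-\int_0^tRv_{g,x}\,ds\ge0,\qquad \sum_gE\big[X_gAv_{g,X_g}(t)\big]\le\mathbf 1 .
\end{aligned}\tag{4.1}
$$

**Theorem 4.1** *If every $X_g$ is no more variable than $X$, then for all $c,\gamma\ge0$ and all $T\le\infty$,*
$$V^*(T)\le\rho_0(X)\,V^X(T),\qquad \rho_0(X)=1/E\min(X,X').$$
*Equality holds for total flowtime on one machine with one buffer and lot size $X$.*

**Proof.** Write $\rho=\rho_0(X)$. If $X$ is constant, then $u=\sum_gv_{g,1}$ is feasible for (3.2) with the same cost. So assume $\rho>1$.

Let $\varphi(y)=\rho(1-\Lambda^{-1}(y))$ on $[0,1]$, and $\varphi=0$ beyond. This function is convex, continuous and non-increasing, with $\varphi(0)=\rho$ and $\int\varphi=\rho\int\Lambda=1/2$. Hence, with $\nu(dr)=r\varphi''(dr)$,
$$\varphi(y)=\int_{(0,1]}(1-y/r)_+\,\nu(dr),\qquad \nu((0,1])=\rho,\qquad\int r\,\nu(dr)=1 .$$
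By (3.4),
$$\chi(x):=\min_{y\ge0}\{x\varphi(y)+\rho y\}=\rho\,E\min(X,x)\le\rho x. \tag{4.2}$$

Take a solution of (4.1) with finite cost, and put $O=\int_0^T\gamma'v_{g,x}$ and $H=\int_0^Tc'q_{g,x}$. For $r\le1$, the slowed control $rv_{g,x}(rt)$ has levels $q_{g,x}(rt)\ge0$. Its cost in (3.2) is at most $O+H/r$.

Give the pairs $(x,r)$ of group $g$ the measure $x\,P(X_g\in dx)\,\nu(dr)$, of total mass $\rho$. With these weights, all the slowed controls together use at most $\int r\,\nu(dr)=1$ of each resource at each time. For each $g$, retain the part of mass one on which $O+H/r$ is smallest, and let $\theta$ be the cutoff value. Averaging the retained controls and summing over $g$ gives a feasible solution of (3.2). Group $g$ contributes at most
$$\theta-E\Big[X_g\int(\theta-O-H/r)_+\,\nu(dr)\Big]. \tag{4.3}$$

If $O<\theta$, the inner integral equals $(\theta-O)\varphi(H/(\theta-O))$, and (4.2) gives
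$$x\int(\theta-O-H/r)_+\,\nu(dr)+\rho(H+xO)\ \ge\ (\theta-O)\chi(x)+O\chi(x)=\theta\chi(x).$$
If $O\ge\theta$, the left side is again at least $\theta\chi(x)$, since $\rho x\ge\chi(x)$. Finally $E\chi(X_g)=\rho E\min(X,X_g)\ge1$, with $X$ independent of $X_g$. Hence (4.3) is at most $\rho E[H+X_gO]$, as required.

For one buffer with unit mass and unit mean time, $V^*=1/2$. Serving in increasing order of size costs $\int_0^1(1-\Lambda^{-1})=1/(2\rho)$. ∎

**Corollary 4.2** *Suppose that routes are fixed, and that each processing time is its mean multiplied by the lot size of the item. If the lot size of each product is no more variable than $X$, then $V^*(T)\le\rho_0(X)V^I(T)$.*

**Proof.** Take any schedule of the $N$th system. Let $xv_{k,x}(t)$ be $q_k$ times the vector of expected speeds given at time $Nt$ to the steps of an item of product $k$ and size $x$, averaged over the item index. The completed fractions of successive steps are non-increasing along the route, so this is feasible for (4.1). The fluid left of an item is the unfinished fraction of its last step, which is at most the indicator that it is present. Hence $V^X(T)\le V^I(T)$. ∎

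### 4.2 Fixed routes and release plans

We now allow every step to have its own random factor. For $a>0$ let
$$r(a)=E[X\ln(1+a/X)],\qquad \rho_1(X)=\min_{a>0}\frac{a}{r(a)^2}.$$
By Jensen's inequality $r(a)\le\ln(1+a)$. So the ratio tends to infinity at both ends, and the minimum is attained.

**Theorem 4.3** *Suppose that routes are fixed and that every processing time is no more variable than $X$. For every $a>0$ and $T\le\infty$, with $r=r(a)$,*
$$V^*(T)\le V^R(T)\le\frac a{r^2}\,\bar L(rT).$$
*In particular $V^*\le V^R\le\rho_1(X)V^I$.*

**Proof.** Fix $N$, and let $y_j(t)$ be the minimizer of least norm in (3.1). Let $F_k(t)$ be the expectation of $y_j(Nt)$ given that item $j$ is of product $k$; by symmetry it does not depend on $j$. Then
$$EU(Nt)=N\sum_kq_k(1-F_k(t)).$$
Taking expectations in the constraint of (3.1), and applying (3.5) to each step, gives $\sum_kq_k\Lambda(F_k(t))\bar m_k\le t\mathbf 1$. We may therefore release product $k$ at rate $q_k\Lambda(F_k(rt))/(rt)$ until it is exhausted.

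By (3.4), for $0<t<\theta$,
$$\frac{\theta-t}{t}\Lambda(F_k(rt))+a\big(1-F_k(rt)\big)\ge E\min\Big(\frac{\theta-t}{t}X,\ a\Big).$$
The integral of the right side over $(0,\theta)$ is $\theta E[X\ln(1+a/X)]=\theta r$. Dividing by $r$,
$$\theta-\int_0^\theta(\theta-t)\frac{\Lambda(F_k(rt))}{rt}\,dt\le\frac a{r^2}\int_0^{r\theta}(1-F_k(t))\,dt .$$
Use (3.3), multiply by $q_k$ and sum over $k$. This gives $V^R(T)\le(a/r^2)N^{-2}EL(NrT)$ for every $N$. ∎

For exponential $X$, numerical evaluation gives $\rho_1\approx2.206$, at $a\approx4.7$. For a comparison at the same finite horizon we choose $a$ with $r(a)=1$. In the exponential case this gives $V^R(T)\le2.35\,V^I(T)$ for every $T$.

## 5 Control without a model

In this section the items are arbitrary, as in Section 3.1. The only randomness is that of the policy. For $\omega>1$ put
$$r=\ln\omega-1+1/\omega,\qquad \rho=(\omega-1-\ln\omega)/r^2. \tag{5.1}$$
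The Cauchy–Schwarz inequality applied to $r=\int_1^\omega(v-1)v^{-2}dv$ shows that $\rho\ge2$.

**Theorem 5.1** *For every $\omega>1$ and $\delta>0$ there are a constant $K=K(\omega,\delta)$ and a randomized blind policy, which is given only $m$ and $N$, such that for every set of items and every $T\le\infty$,*
$$E\sum_j\min(C_j,T)\le(\rho+\delta)L(rT)+K\ln^4(2mN)\sum_j(1+P_j). \tag{5.2}$$

Two values of $\omega$ are of interest. The root $\omega_*\approx8.577$ of $(\omega+2)\ln\omega=3(\omega-1)$ gives
$$\rho=\rho_2:=\frac{\omega_*^2(\omega_*+2)}{4(\omega_*-1)^2}\approx3.388 .$$
The value $\omega\approx6.305$ gives $r=1$ and $\rho\approx3.464$, so that one policy serves for all finite horizons.

### 5.1 Two auxiliary functions

Define the convex non-increasing function
$$B(F)=\frac{\omega}{2r^2}\Big(1-\frac1\omega-F\Big)_+^2 .$$

**Lemma 5.2** *For measurable $F:(0,\infty)\to[0,1]$,*
$$\int_0^T\Big(1-\int_0^t\frac{F(s)}{rs}\,ds\Big)_+dt\le r\int_0^TB(F(t))\,dt .$$

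**Proof.** By (3.3), with $y=t/\theta$, it suffices to show that
$$\int_0^1\min_{0\le F\le1}\Big\{rB(F)+\frac{(1-y)F}{ry}\Big\}dy=1 .$$
The minimizer is $F=(1-1/(\omega y))_+$, and the integral equals
$$\frac1r\Big[\frac{(\omega-1)^2}{2\omega^2}+\int_{1/\omega}^1\Big(\frac{1-y}y-\frac{1-y^2}{2\omega y^2}\Big)dy\Big]=1.\qquad∎$$

Fix $0<\epsilon\le\min(1/10,1/\omega)$ and put $\kappa=2+4/\epsilon$.

**Lemma 5.3** *There is a continuous non-increasing $f:[0,\infty)\to(0,1]$ such that*
$$\int_0^gf+B(f(g))\le(1+\epsilon)\min(g,\rho),\qquad f(\vartheta g)\le\vartheta^{-\kappa}f(g)\quad(0<\vartheta\le1).$$

**Proof.** On $[0,1-1/\omega]$ let
$$G(v)=\int_v^{1-1/\omega}\frac{-B'(y)}{1-y}\,dy=\frac1{r^2}\int_v^{1-1/\omega}\Big(\omega-\frac1{1-y}\Big)dy .$$
It decreases from $\rho$ to 0. Let $f_0$ be its inverse on $[0,\rho]$, and let $f_0=0$ beyond. On $(0,\rho)$, the derivative of $\int_0^gf_0+B(f_0(g))$ is $f_0+(1-f_0)=1$. This function therefore equals $\min(g,\rho)$. The integrand of $G$ is decreasing, so $G\le|G'|$, that is, $g|f_0'(g)|\le1$.

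Take $f=f_0+\epsilon(1+g/\rho)^{-2}$. This adds at most $\epsilon\min(g,\rho)$ to the integral and does not increase $B$. Since $f\ge\epsilon/4$ on $[0,\rho]$, we have $g|f'|/f\le\kappa$, which gives the second inequality. ∎

### 5.2 The policy

From here on, $K$ denotes constants depending only on $\epsilon$ and $\omega$. The constants in $O(\epsilon)$ depend only on $\omega$. Put
$$\ell=\ln(4\rho mN^2),\quad W=33\kappa\ell,\quad n_0=\lceil W/\epsilon\rceil,\quad\eta=\frac1{4\kappa n_0},\quad M=\Big\lceil\frac{2\ell}{\eta\epsilon^2}\Big\rceil,\quad\pi=\frac{\epsilon^2}{MW}.$$
Then $\eta W\le\epsilon/4$, $M\le K\ell^2$ and $1/\pi\le K\ell^3$.

The policy works in phases $k=0,1,\dots$. Let $t_k=(1+\epsilon)^k$. In phase $k$ put
$$h=rt_{k+1},\qquad D=h/(K_0\ell^4),\qquad \hat P_j=\min(P_j,D),$$
where $K_0$ is fixed in Section 5.3. For a vector of resource prices $\lambda$ define
$$F_j(s;\lambda)=f(\lambda'x_j(s)/h)\,1\{s\le\hat P_j\},\qquad d(\lambda)=\frac1h\sum_j\int_0^{P_j}F_j(s;\lambda)e_j(s)\,ds .$$
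Thus $F_j$ decreases with the priced work which item $j$ has received, and $d(\lambda)$ is the resulting demand for the resources. Each item draws, once and for all, an independent uniform $\xi_j\in(0,1)$. A phase has three steps.

**Step 1: Pricing.** Start with $\lambda^0_i=2\rho N$. In round $n=0,\dots,2M-1$, every item, completed or not, draws a fresh uniform $\zeta_j$. Its target is
$$\sigma_j=\sup\{s\le P_j:\pi F_j(s;\lambda^n)>\zeta_j\},\qquad\sup\emptyset=0 .$$
Advance in one batch the items which have not yet reached their targets. For the others, $x_j(\sigma_j)$ is known from the record. Then set
$$\hat d^{\,n}=\frac1{\pi h}\sum_jx_j(\sigma_j),\qquad\lambda_i^{n+1}=\max\Big\{\frac1{mN},\ \lambda^n_i\big(1+\eta(\hat d^{\,n}_i-1-5\epsilon)\big)\Big\}.$$

**Step 2: Processing.** Let
$$\bar F_{j,k}(s)=\frac1M\sum_{n=M}^{2M-1}F_j(s;\lambda^n),\qquad Z_{j,k}(s)=\frac\epsilon r\sum_{k'\le k}\bar F_{j,k'}(s).$$
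In one batch, advance each item to $\sup\{s\le P_j:Z_{j,k}(s)>\xi_j\}$, unless it has already reached that position.

**Step 3: Safeguard.** Advance each unfinished item by up to $\epsilon^2h/N$, one item at a time.

The functions $F_j$ and $Z_{j,k}$ are non-increasing in $s$ and depend only on the profile up to $s$, so the policy is blind. The prices depend only on the items and the $\zeta$'s. In particular they are independent of the $\xi$'s.

### 5.3 Proof of Theorem 5.1

Write $d^n=d(\lambda^n)$ and $b^n=\sum_jB(F_j(\hat P_j;\lambda^n))$. Call a phase *accurate* if $|\hat d^{\,n}_i-d^n_i|\le\epsilon(1+d_i^n)$ for all $i$ and $n$.

**Lemma 5.4** *In an accurate phase, $d^n_i\le W$ for all $i$ and $n<2M$, and*
$$\frac1M\sum_{n=M}^{2M-1}d^n_i\le1+O(\epsilon),\qquad\frac1M\sum_{n=M}^{2M-1}b^n\le(1+\epsilon)^3\rho\,U(h)+\frac3N .$$

**Proof.** Let $|\lambda|=\sum_i\lambda_i$. A change of variables gives $\lambda'd(\lambda)=\sum_j\int_0^{g_j}f$, where $g_j=\lambda'x_j(\hat P_j)/h$. By Lemma 5.3,
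$$\lambda^{n\prime}d^n+b^n\le(1+\epsilon)\sum_j\min(\lambda^{n\prime}x_j/h,\ \rho)\le(1+\epsilon)\big(|\lambda^n|+\rho U(h)\big). \tag{5.3}$$
For the last inequality, bound each minimum by the average with weights $y_j$ and $1-y_j$ from (3.1).

*Range of the prices.* The first inequality in (5.3) gives $\lambda_i^nd^n_i\le2\rho N$. If $\lambda_i^n\ge2\rho N$, then $d_i^n\le1$ and the price does not rise. Otherwise it rises by at most $\eta(1+\epsilon)\lambda^n_id^n_i\le 2\rho N$. So all prices lie in $[1/(mN),4\rho N]$, an interval of logarithmic length $\ell$.

*Peak demand.* We have $\lambda^{n+1}\ge(1-2\eta)\lambda^n$. By Lemma 5.3, $d^{n+1}\le e^{4\eta\kappa}d^n$. Thus a demand grows by at most the factor $e$ in $n_0$ rounds.

Suppose that $n$ is the first round with $d_i^n>W$. Since $d^0_i\le1$, we have $n>n_0$. In the preceding $n_0$ rounds $W/e<d_i\le W$, and hence $W/4\le\hat d_i-1-5\epsilon\le2W$. Since $\ln(1+z)\ge z/2$ on $[0,1]$, the logarithm of $\lambda_i$ rises in these rounds by at least $n_0\eta W/8=W/(32\kappa)>\ell$. This is a contradiction.

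*Average demand.* Now $z=\eta(\hat d^{\,n}_i-1-5\epsilon)$ satisfies $|z|\le2\eta W\le\epsilon$, so $\ln(1+z)\ge z-\epsilon|z|$. Summing over $M\le n<2M$,
$$\frac{1-\epsilon}M\sum_n\hat d_i^{\,n}\le(1+\epsilon)(1+5\epsilon)+\frac\ell{\eta M}=1+O(\epsilon).$$
By accuracy, the average of $d^n_i$ is also at most $1+O(\epsilon)$.

*Average of $b^n$.* Put $S=(1+\epsilon)^2\rho U(h)+2/N$. Accuracy and (5.3) give
$$\lambda^{n\prime}\hat d^{\,n}\le(1+4\epsilon)|\lambda^n|+(1+\epsilon)^2\rho U(h)-b^n .$$
The price floor adds at most $2\eta/N$ to $|\lambda^{n+1}|$. Therefore
$$|\lambda^{n+1}|\le(1-\eta\epsilon)|\lambda^n|+\eta(S-b^n). \tag{5.4}$$
It follows that $|\lambda^M|\le e^{-\ell}2\rho mN+S/\epsilon\le2S/\epsilon$. Summing (5.4) over $M\le n<2M$ bounds the average of $b^n$ by $S+2S/(\epsilon\eta M)\le(1+\epsilon)S$. ∎

We next bound the duration of a phase. Given $\lambda^n$, the estimate $\hat d^{\,n}_i$ has mean $d_i^n$ and is a sum of independent terms in $[0,D/(\pi h)]$. By Chernoff's bound it is inaccurate with probability at most $2\exp(-\epsilon^2\pi h/3D)$. In an accurate phase, each pricing batch has work at most $C=2W\pi h$ on every resource. These bounds add up to $4\epsilon^2h$.

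The work of item $j$ in Step 2 is at most
$$\int e_j(s)\,1\{Z_{j,k-1}(s)\le\xi_j<Z_{j,k}(s)\}\,ds,\qquad Z_{j,-1}=0 .$$
Given all the prices, these vectors are independent and their entries are at most $D$. In an accurate phase, Lemma 5.4 bounds the mean of their sum by $(1+O(\epsilon))\epsilon h/r$ on each resource. By Chernoff's bound, the work on a resource is at most $C=(1+O(\epsilon))\epsilon h/r$, except with probability $\exp(-\epsilon^3h/3rD)$.

All these exceptional probabilities, and the exponential factors from Lemma 3.1 for these batches, are at most $2\exp(-K_0\ell/K)$. There are at most $Km\ell^2$ of them, every batch lasts at most $2DN/\epsilon$, and $mN^2\le e^\ell$. We can therefore fix $K_0=K_0(\epsilon,\omega)$ so large that:

- a phase is inaccurate with probability at most $N^{-2}$;
- phase $k$ lasts at most $(1+O(\epsilon))\epsilon t_{k+1}+\Omega_k$, where $\Omega_k\ge0$ and $E\Omega_k\le t_{k+1}/N^2$.

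Let $P=1+\max_jP_j$. By Step 3, all items are completed by a deterministic phase $k^*$ with $t_{k^*+1}\le KNP$. Hence $\Omega=\sum_{k\le k^*}\Omega_k$ satisfies $N\,E\Omega\le KP$. Phase $k\le k^*$ ends by time $(1+O(\epsilon))t_{k+1}+\Omega$.

Put $\Phi_j(t)=\bar F_{j,k}(P_j)$ on $[t_k,t_{k+1})$, and $\Phi_j=0$ on $(0,1)$. Let
$$\tau_j=\inf\Big\{t:\int_0^t\frac{\Phi_j(s)}{rs}\,ds>\xi_j\Big\}.$$
Since $\ln(1+\epsilon)\le\epsilon$, the inequality $\tau_j<t_{k+1}$ implies $Z_{j,k}(P_j)>\xi_j$, so item $j$ is then completed by the end of phase $k$. With $T'=\min(T,t_{k^*+1})$ we obtain
$$\min(C_j,T)\le(1+O(\epsilon))\min(\tau_j,T')+\Omega .$$
Conditioning on the prices and using Lemma 5.2,
$$E\min(\tau_j,T')\le r\int_0^{T'}EB(\Phi_j(t))\,dt. \tag{5.5}$$

The times $t$ at which $t<1$ or $P_j>D$ contribute at most $K\ell^4(1+P_j)$ to (5.5). For $t\in[t_k,t_{k+1})$, convexity of $B$, Lemma 5.4 and $h\ge rt$ give
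$$E\sum_{j:P_j\le D}B(\Phi_j(t))\le(1+\epsilon)^3\rho\,U(rt)+K/N,$$
where the last term also covers the event that the phase is inaccurate. Sum (5.5) over $j$, use $T'/N\le KP$, and choose $\epsilon$ small in terms of $\delta$. This proves (5.2). ∎

**Corollary 5.5** *In every Markovian multiclass queueing network, $V^*\le\rho_2\bar L\le\rho_2V^I$, and $V^*(T)\le3.47\,V^I(T)$ for every $T$.*

**Proof.** Under a blind policy, completions at a buffer have intensity equal to its service rate times the total speed given to its items. So the expected buffer levels and allocations, after scaling, are feasible for (3.2). Consequently
$$E\sum_j\min(C_j,NT)\ge N^2V^*(T)\quad\text{for every blind policy.} \tag{5.6}$$
Now apply Theorem 5.1, whose additive term has expectation $O(N\ln^4N)$. ∎

## 6 Networks which attain the bounds

In this section $T=\infty$. Fix $\beta>1$ and an integer $n$, and put
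$$p_{ik}=\beta^i(\beta^k-\beta^i)_+,\qquad0\le i<n,\quad1\le k\le n .$$
Both constructions use machines $i=0,\dots,n-1$. Both give each item an auxiliary variable $\Theta$ with density $\theta^{-2}$ on $[1,\infty)$. Terms $O(1)$ may depend on $\beta$ but not on $n$.

**Lemma 6.1** *Let $z_k(0)=0$, $\dot z_k\ge0$, and $\sum_kp_{ik}\dot z_k\le\mu$ for all $i$. Then for every $b>0$,*
$$\sum_k\int_0^{b\beta^k}z_k\,dt\le b^2\mu\Big((\beta-1)n+\frac\beta{\beta-1}\Big).$$

**Proof.** The left side equals $\int_0^{b\beta^n}\sum_k(b\beta^k-t)_+\dot z_k\,dt$. On $[b\beta^i,b\beta^{i+1})$ the integrand is at most $b\mu\beta^{-i}$. On $[0,b)$ it is at most $b\mu\beta/(\beta-1)$, because $\beta^k\le p_{0k}\beta/(\beta-1)$. ∎

### 6.1 Release plans

**Theorem 6.2** *Let $X$ be constant or have a log-concave density. Consider flow shops in which all the processing times of an item are multiplied by a lot size distributed as $X$. The supremum of $V^R/V^I$ over these shops is $\rho_1(X)$.*

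**Proof.** The upper bound is Theorem 4.3. Let $a$ attain the minimum which defines $\rho_1(X)$, and put $r=r(a)$, $\mu=r/2$ and $Y=X/(a+X)$. Since $r'(a)=EY$, the first order condition is $aEY=\mu$. Define
$$\Gamma(z)=E\Big[X\Big(\ln\frac zY-1+\frac Yz\Big);\ Y<z\Big],\qquad\text{so that}\qquad\Gamma'(z)=\frac1zE\Big[X\Big(1-\frac Yz\Big)_+\Big].$$
From $X(1-Y)=aY$ we get $\Gamma(1)=r-\mu=\mu$ and $\Gamma'(1)=\mu$.

We claim that $\Gamma'$ is unimodal. As a function of $\ln z$, it is the convolution of the integrable log-concave function $(e^{-w}-e^{-2w})1\{w>0\}$ with the law of $\ln Y$ weighted by $a+X$. If $X$ is constant, this weighted law is a point mass. If $X$ has log-concave density $f_X$, its density at $\ln(x/(a+x))$ is $f_X(x)\,x(a+x)^2/a$, which is unimodal. The convolution of a log-concave density with a unimodal law is unimodal (Ibragimov [7]), and this proves the claim. Integrability in $\ln z$ also gives $\Gamma'(0+)=0$.

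The function $z\Gamma'(z)-\Gamma(z)=\int_0^zy\,d\Gamma'(y)$ therefore first rises from 0 and then falls. It vanishes at $z=1$, where $\Gamma'>0$, so $z=1$ lies beyond the mode. Hence
$$\Gamma(z)/z\ \text{ is non-decreasing on }(0,1],\qquad\Gamma'\le\mu\ \text{ on }[1,\infty). \tag{6.1}$$

An item is of product $k$ if $\beta^k\le\Theta<\beta^{k+1}$, $1\le k\le n$, and is absent otherwise. Thus $q_k=\beta^{-k}(1-1/\beta)$. It visits the machines in the order $n-1,\dots,0$, and needs time $Xp_{ik}/\mu$ on machine $i$, with $X$ independent of $\Theta$. By Lemma 6.1,
$$V^R\ge nb(1-1/\beta)-nb^2\mu(\beta-1)-O(1). \tag{6.2}$$

The informed scheduler processes the items on every machine in increasing order of $S=\Theta Y$. For $t=\beta^i$, an item needs at most $Xt(\Theta-t)_+/\mu$ on machine $i$. Integrate against $\theta^{-2}d\theta$. The mean work on this machine due to values of $S$ in any interval is then at most the increment of $t\Gamma(s/t)/\mu$ over that interval.

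Put $H_i(s)=t\Gamma(s/t)/\mu$ for $s\le t$, and $H_i(s)=s$ for $s\ge t$. By (6.1), the increments of $H_i$ also dominate this work, and
$$H_{n-1}(s)\le\dots\le H_0(s)\le s .$$
By the critical path formula for permutation schedules, an item with $S=s$ is completed by the time
$$\max_{0=s_n\le\dots\le s_0=s}\ \sum_i\big(\text{work on machine $i$ of the items with }S\in[s_{i+1},s_i]\big).$$
The law of large numbers holds here uniformly over intervals, in $L^1$. So, up to an error of expectation $o(N)$ which is uniform in $s$, this time is at most
$$N\max\sum_i\big(H_i(s_i)-H_i(s_{i+1})\big)\le Ns .$$
Therefore $V^I\le E[\Theta Y;\ \beta\le\Theta<\beta^{n+1}]=n(\mu/a)\ln\beta$.

Take $b=1/(2\mu)$ in (6.2). Let $n\to\infty$ and then $\beta\downarrow1$. The resulting lower bound on $V^R/V^I$ tends to $a/(4\mu^2)=a/r^2$. ∎

**Corollary 6.3** *Over all networks with fixed routes,*
$$\sup V^R/V^*=\min_{a>0}\frac{a}{\ln^2(1+a)}\approx1.544 .$$

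**Proof.** Both values depend only on the means. For the upper bound, repeat the proof of Theorem 4.3 with $X\equiv1$, taking for $F_k(t)$ the fraction of product $k$ which has left by time $t$ in a feasible fluid solution. For the lower bound, use Theorem 6.2 with $X\equiv1$, where $V^*\le V^I$ by Corollary 4.2. ∎

### 6.2 Blind policies

Let
$$\mu_2=\max_{v\ge1}\frac{(v+1)\ln v-2(v-1)}{v^2},\qquad\mu_3=\max_{v\ge1}\frac{v-1-\ln v}{v^2}.$$
The first order condition for $\mu_2$ is $(v+2)\ln v=3(v-1)$, whose only root above 1 is $\omega_*$. Substitution gives $1/(4\mu_2)=\rho_2$. Put $\rho_3=1/(4\mu_3)\approx2.4554$.

**Theorem 6.4** *Over all Markovian multiclass queueing networks,*
$$\sup V^*/\bar L=\rho_2,\qquad\rho_3\le\sup V^*/V^I\le\rho_2 .$$
*Consequently, at $T=\infty$ no blind policy satisfies (5.2) with a leading constant below $\rho_2$, even if it knows the distribution of the items.*

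**Proof.** The upper bounds are Corollary 5.5, and the last statement follows from the first by (5.6). For the lower bounds let $\mu$ be $\mu_2$ or $\mu_3$.

An item passes through stages $k=1,\dots,n$, and it performs stage $k$ if and only if $\Theta\ge\beta^{k+1}$. Thus the initial mass is $\beta^{-2}$, and after a stage $k<n$ the item continues with probability $1/\beta$. Stage $k$ consists of $J$ successive tours of the machines $0,\dots,k-1$. Each visit has its own buffer, and a visit to machine $i$ takes an exponential time with mean $p_{ik}\ln\beta/(\mu J)$.

*The fluid optimum.* In a fluid solution, let $z_k(t)$ be the cumulative output of stage $k$. For $i<k$, let $w_{ki}(t)$ be the cumulative output of the visits of stage $k$ to machine $i$, averaged over the $J$ tours. Cumulative outputs are non-increasing along the route. Hence $z_k\le w_{ki}$ and, by telescoping, $|w_{ki}-w_{ki'}|\le1/J$. The capacity constraints are $\sum_kp_{ik}\dot w_{ki}\le\mu/\ln\beta$.

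Take any sequence of fluid solutions with $J\to\infty$. The $w_{ki}$ are uniformly Lipschitz. Along a subsequence they converge, uniformly on compact sets, to functions $w_k$ which do not depend on $i$. These satisfy the hypotheses of Lemma 6.1 with $\mu/\ln\beta$ in place of $\mu$.

The fluid in the system is at least $(1-1/\beta)\sum_k(\beta^{-k-1}-z_k)$, and every term of this sum is non-negative. Integrating term $k$ up to $b\beta^k$ gives
$$\liminf_{J\to\infty}V^*\ge n\Big(1-\frac1\beta\Big)\Big(\frac b\beta-\frac{b^2\mu(\beta-1)}{\ln\beta}\Big)-O(1). \tag{6.3}$$

*The informed scheduler.* Put $t=\beta^i$. An item with $\Theta=\theta\le t$ has no work on machine $i$. If $v=\theta/t>1$, its mean work there is at most
$$\frac t\mu\int_t^\theta\frac{y-t}y\,dy=\frac{t^2}\mu(v-1-\ln v). \tag{6.4}$$
Group the items into batches $\beta^k\le\Theta<\beta^{k+1}$, $k\le n$, followed by a last batch $\Theta\ge\beta^{n+1}$. The last batch has mass $\beta^{-n-1}$ and total mean work of order at most $\beta^n$ on each machine. It adds only $O(1)$ to the bounds below.

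Let $\mu=\mu_3$. Then $\theta^{-2}$ times (6.4) is at most one, so batch $k$ has mean work at most $N(\beta^{k+1}-\beta^k)$ on every machine. The longest item has expected length $O(\ln N)$. Process the batches in order. By Lemma 3.1, with $\epsilon$ arbitrarily small, and the law of large numbers, batch $k$ ends by time $N\beta^{k+1}$, up to an error of expectation $o(N)$. For every $J$, therefore,
$$V^I\le\beta E[\Theta;\ \Theta<\beta^{n+1}]+O(1)=n\beta\ln\beta+O(1). \tag{6.5}$$

Let $\mu=\mu_2$. Integrating (6.4), the mean work on machine $i$ due to $\Theta<s$ is at most
$$\frac s\mu\cdot\frac{(v+1)\ln v-2(v-1)}{v^2}\le s,\qquad v=s/t>1 .$$
Hence the batches up to $k$ together load every machine by at most $N\beta^{k+1}+o(N)$. Now $L(\infty)$ is at most the sum, over the items, of the largest machine load of the batches up to and including that of the item. So the bound (6.5) holds for $\bar L$.

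In both cases take $b=1/(2\mu)$ and divide (6.3) by (6.5). Let $J\to\infty$, then $n\to\infty$, then $\beta\downarrow1$. The limit is $b-b^2\mu=1/(4\mu)$. ∎
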